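\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Z}{\mathcal{Z}}

\title{\bf The Price of Time Invariance in Delayed Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A min-max algorithm that receives stale gradients can wait until they are fresh, or it can keep applying one fixed update rule. We determine what the second option costs. Consider a strongly convex-strongly concave problem with condition number $\kappa$, whose gradient is assembled from workers with delays at most $\tau$. By waiting, one gains a constant factor in accuracy every $O(\tau\kappa)$ iterations. We prove that, for each fixed $m$, the best time-invariant linear method with $m$ stored vectors and one query per iteration needs $\Theta(\tau\kappa^{1+1/(2m-1)})$ iterations. With unlimited memory it needs $\Theta(\tau\kappa\log\kappa)$. Additional queries, as in Extra-gradient, are worth less than one additional vector. The lower bounds already hold for quadratics in two scalar variables with a single late worker. A new method based on moving averages attains the optimal single-query rates on all smooth constrained problems, under arbitrary bounded time-varying delays and without time stamps. We obtain the same exponents for convex-concave problems. We also show that the $\sqrt{\tau/N}$ duality gap of delayed Extra-gradient after $N$ iterations cannot be improved, which answers a question of Adibi, Mitra, and Hassani.
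\end{abstract}

\section{Introduction}
The standard algorithms for min-max optimization, such as Gradient Descent-Ascent (\texttt{GDA}), Extra-gradient (\texttt{EG})~\cite{korpelevich}, and their optimistic and momentum variants, apply the same linear rule at every iteration. In a distributed system, they are run on whatever gradients have arrived. Adibi, Mitra, and Hassani~\cite{adibi} analyzed \texttt{GDA} and \texttt{EG} in this regime. With delays at most $\tau$, their bound on the duality gap of \texttt{EG} after $N$ iterations is $O(\sqrt{\tau/N})$, in place of the usual $O(1/N)$. They asked whether this loss is fundamental.

Later work has shown that a common delay can be overcome by changing the algorithm. Censor and Shehu~\cite{censor} proved that the minimax rate under a fixed delay is $\Theta(\tau/N)$; it is attained by waiting, or by interleaving copies of \texttt{EG}. Fujimoto, Abe, and Ariu~\cite{fujimoto} compensate for a fixed delay through extra optimism. Esposito et al.~\cite{esposito} handle varying delays by anchoring each update at the points whose gradients have just arrived. In these algorithms, each gradient is evaluated at a single past iterate of known age. A parameter server with stragglers instead holds a sum of gradients of \emph{different} ages~\cite{gurbuz,aytekin}. One would like a fixed update rule that remains fast on such input. We show that no fixed linear rule matches waiting in the worst case, and we find exactly how close one can get.

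\subsection{Summary of Main Results}
We measure linear convergence by its \emph{time constant}, the number of iterations per factor $e$ of accuracy. Define
\begin{equation}\label{eq:Gamma}
\Gamma_m(\kappa)=\min_{1\le j\le m} j\,\kappa^{1+\frac{1}{2j-1}},
\qquad
\Gamma'_m(\kappa)=\min_{1\le j\le m} j\,\kappa^{1+\frac{1}{2j}} .
\end{equation}
Both quantities are $\Theta(\kappa\log\kappa)$ once $m$ is at least a constant multiple of $\log\kappa$.

$\bullet$ We first settle the question of~\cite{adibi} in its original model. The rate $\sqrt{\tau/N}$ of delayed \texttt{EG} is tight, for all nonnegative step-sizes and all output rules; see Theorem~\ref{thm:deg}.

$\bullet$ Our main lower bound, Theorem~\ref{thm:lower}, covers every time-invariant linear method, however its coefficients are tuned. With $m$ vectors and one query per iteration, the time constant is $\Omega(\tau\Gamma_m(\kappa))$. With any fixed number of queries, it is $\Omega(\tau\Gamma'_m(\kappa))$. Thus, one worker that lags by one step rules out the time constant $O(\kappa)$ for this entire class.

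The class is a standard one for lower bounds and for algorithm design~\cite{arjevani,lessard,azizian,golowich}. Our proof combines an integral constraint in the style of Bode~\cite{bode} with Gonchar's capacity argument for rational functions~\cite{gonchar}. Robust control has been used to bound the rates of optimization methods in~\cite{ugrinovskii}, and the fact that periodic controllers can be more robust than time-invariant ones goes back at least to~\cite{kpt}.

$\bullet$ Theorem~\ref{thm:upper} attains the time constant $O(\tau\Gamma_m(\kappa))$ for every $m$, so the single-query bound is tight up to an absolute constant. It allows nonlinear operators, constraints, and adversarial time-varying delays. Its leading term depends only on the mean of the workers' delay bounds. For comparison, the time constant proved for \texttt{GDA} in~\cite{adibi} is $O(\tau^3L^6/\mu^4)$, where $\kappa=L/\mu$.

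$\bullet$ For convex-concave problems, the optimal number of iterations to reach relative gradient norm $\epsilon$ is $\tau\Gamma_m(1/\epsilon)$, up to one logarithmic factor; see Theorem~\ref{thm:cc}.

\begin{table}[t]
\centering
\caption{Optimal time constants for worker delays at most $\tau$ and one query per iteration.}
\begin{tabular}{lcc}
\hline
Class of methods & Stored vectors & Time constant\\
\hline\hline
Time-invariant (includes \texttt{GDA}) & $1$ & $\Theta(\tau\kappa^{2})$\\
Time-invariant (includes optimism, momentum) & $2$ & $\Theta(\tau\kappa^{4/3})$\\
Time-invariant & $m\le\log\kappa$ & $\Theta(m\tau\kappa^{1+1/(2m-1)})$\\
Time-invariant & any number & $\Theta(\tau\kappa\log\kappa)$\\
\hline
\texttt{EG} with waiting, for comparison & $O(1)$ & $O(\tau\kappa)$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setting}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\ii$ is the imaginary unit.

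\textbf{The min-max problem.} We seek a saddle point of $f=\sum_{i=1}^M f_i$ over a nonempty closed convex set $\Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^d$, where worker $i$ holds $f_i$. For $z=[x;y]$, write $\Phi_i(z)=[\nabla_xf_i(x,y);-\nabla_yf_i(x,y)]$ and $\Phi=\sum_i\Phi_i$. A saddle point $z^*$ solves $0\in\Phi(z^*)+\mathcal N_\Z(z^*)$, where $\mathcal N_\Z$ is the normal cone.

\begin{Assumption}\label{as:lip}
Each $\Phi_i$ is $L_i$-Lipschitz on $\Z$, and $\sum_iL_i\le L$.
\end{Assumption}

\begin{Assumption}\label{as:sm}
For all $z,z'\in\Z$, we have $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, where $\mu>0$.
\end{Assumption}

Assumption~\ref{as:sm} holds when $f$ is $\mu$-strongly convex-$\mu$-strongly concave. We set $\kappa=L/\mu$.

\textbf{The delay model.} At iteration $k\ge0$, the algorithm posts a query $z_k$ and receives only
\begin{equation}\label{eq:oracle}
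g_k=\sum_{i=1}^M\Phi_i(z_{k-\tau_{i,k}}),\qquad 0\le\tau_{i,k}\le\tau_i\le\tau .
\end{equation}
Here $\tau\ge1$, and queries with a negative index equal the initial point $z_0$. The case $M=1$ is the model of~\cite{adibi}. If a query is held fixed for $\tau+1$ iterations, the last answer is exact. Running \texttt{EG} in this way gives the time constant $O(\tau\kappa)$~\cite{mokhtari}; this is what we call \emph{waiting}.

\textbf{Time-invariant methods.} Let $\Z=\mathbb R^d$, and place the origin at $z_0$. An \emph{$(m,p)$-method} stores $m$ vectors $\mathbf u_k\in(\mathbb R^d)^m$, starts from $\mathbf u_0=0$, and makes $p$ queries $\mathbf z_k\in(\mathbb R^d)^p$ per iteration:
\begin{equation}\label{eq:method}
\mathbf z_k=\mathsf C\mathbf u_k+\mathsf D\mathbf g_k,\qquad
\mathbf u_{k+1}=\mathsf A\mathbf u_k+\mathsf B\mathbf g_k .
\end{equation}
Each of the $p$ query sequences is answered according to~\eqref{eq:oracle}, and $\mathbf g_k$ lists the answers. The real matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ form linear combinations of vectors, and $\mathsf D$ is strictly lower triangular. They may depend arbitrarily on $L$, $\mu$, $\tau$, and the target accuracy. One of the queries is designated as the iterate $z_k$. For example, \texttt{GDA} is a $(1,1)$-method, optimistic \texttt{GDA} and momentum \texttt{GDA} are $(2,1)$-methods, and \texttt{EG} with any two step-sizes is a $(1,2)$-method.

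A method has \emph{time constant $T$} if $\limsup_k\|z_k-z^*\|^{1/k}\le e^{-1/T}$ for every problem satisfying Assumptions~\ref{as:lip} and~\ref{as:sm} and every admissible sequence of delays.

\subsection{The Slow-Down of Extra-Gradient Is Real}
Take $M=1$. The delayed Extra-gradient algorithm (\texttt{DEG}) of~\cite{adibi} is
\[
\hat z_k=\Pi_\Z\big(z_k-\alpha_k\Phi(z_{k-\tau_k})\big),\qquad
z_{k+1}=\Pi_\Z\big(z_k-\alpha_k\Phi(\hat z_{k-\hat\tau_k})\big),
\]
with $\tau_k,\hat\tau_k\le\tau$. We allow the step-sizes $\alpha_k\ge0$ to depend on the observed gradients.

\begin{theorem}\label{thm:deg}
Let $N\ge\tau\ge1$, and let $\mathcal X=\mathcal Y$ be the unit disc in $\mathbb R^2$. There are an initial point, a delay sequence, and two convex-concave functions $f_\pm$, with gradients and Hessians bounded by an absolute constant, such that the following holds. For any step-size rule, any point $(\bar x,\bar y)\in\Z$ computed from the first $N$ iterations of \texttt{DEG} has duality gap at least $c\sqrt{\tau/N}$ on $f_+$ or on $f_-$.
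\end{theorem}
\begin{proof}
Set $\tau_k=k\bmod\tau$ and $\hat\tau_k=\tau_k+1$. Since $\hat z_{-1}=z_0$, induction gives $\hat z_k=z_{k+1}$. Hence \texttt{DEG} takes projected \texttt{GDA} steps, with a gradient that is frozen on each of $n=\lceil N/\tau\rceil$ blocks.

Fix a smooth odd function $\varphi$ supported in $\{|x|\le1/2\}$, with $\|\nabla^2\varphi\|\le1$ and $\nabla\varphi(0)\ne0$. There is a point $a$ in the disc with $\delta:=-|a|^2/2-\varphi(a)>0$. Put $\mu=n^{-1/2}$ and
\[
f_\pm(x,y)=\langle x,y\rangle+\mu\big(|x|^2/2\pm\varphi(x)\big)-\mu|y|^2/2 .
\]
Identify $\mathbb R^2$ with $\mathbb C$, and start from $(x_0,y_0)=(1,\ii)$. If $y=\ii x$ and $|x|>1/2$, both functions give $\Phi(x,y)=(\mu+\ii)(x,y)$. So the relation $y_k=\ii x_k$ persists while $|x_k|>1/2$.

In a block beginning at time $s$, we have $x_{k+1}=\Pi_{\mathcal X}(x_k+\alpha_kv)$ with $v=-(\mu+\ii)x_s$. Until the projection acts, the iterates stay on a line at distance $|x_s|/\sqrt{1+\mu^2}$ from the origin. Once it acts, $|x_k|=1$ and $\langle x_k,v\rangle>0$ for the rest of the block. Therefore $|x_k|\ge(1+\mu^2)^{-n/2}\ge e^{-1/2}>1/2$ for all $k\le N$, and the two runs coincide. The two duality gaps of their common output sum to at least
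\[
f_+(\bar x,0)+f_-(\bar x,0)-f_+(a,\bar y)-f_-(-a,\bar y)=\mu\big(|\bar x|^2+|\bar y|^2+2\delta\big)\ge2\delta\mu .
\]
Since $n\le2N/\tau$, the claim follows.
\end{proof}

Theorem~\ref{thm:deg} concerns one algorithm. We now ask whether some other choice of the matrices in~\eqref{eq:method} avoids the slow-down.

\section{Analysis of Time-Invariant Methods for Strongly Convex-Strongly Concave Functions}\label{sec:lower}
Normalize $L=1$, so that $\mu=1/\kappa$, and assume $\kappa>16$. Let $x,y$ be scalars, and identify $(x,y)$ with $z=x+\ii y$. The quadratic $\frac a2(x^2-y^2)-\omega xy$ has the operator $z\mapsto(a+\ii\omega)z$. We use two workers:
\begin{equation}\label{eq:inst}
\Phi_1(z)=(w-\ii b)(z-1)\ \text{ with delay }0,\qquad
\Phi_2(z)=\ii b(z-1)\ \text{ with delay }\tau .
\end{equation}
Here $b\in\{0,1/8\}$, and $w$ ranges over $W=\{w:\re w>\mu,\ |w|<3/4\}$. Both workers hold convex-concave quadratics with the saddle point $z^*=1$, and Assumptions~\ref{as:lip} and~\ref{as:sm} hold.

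\textbf{Key Insight and Outline of Analysis.} A late worker can feed energy into an oscillation of frequency $\theta$ at a rate proportional to $\tau\theta$. A stable method must supply this much damping at every frequency between $1/T$ and $1/\tau$. The Poisson formula limits the total damping available to a fast method, which yields the factor $\log\kappa$. If the method stores few vectors, its damping is an even rational function of low degree. Such a function cannot stay close to $|\theta|$ over many scales, which yields a power of $\kappa$.

Let $\widetilde z(\xi)=\sum_{k\ge0}z_k\xi^k$, and use the same notation for other sequences. These series converge near $0$. On the instance~\eqref{eq:inst},
\[
\widetilde{\mathbf g}=G(\xi)\,\widetilde{\mathbf z}-\frac{w}{1-\xi}\mathbf 1,\qquad G(\xi)=w-\ii b(1-\xi^\tau).
\]
Applying Cramer's rule to~\eqref{eq:method} gives
\begin{equation}\label{eq:transfer}
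(1-\xi)\widetilde z(\xi)=w\,\frac{\pi_0(\xi,G(\xi))}{\chi(\xi,G(\xi))},
\end{equation}
where $\pi_0$ and $\chi$ are coprime real polynomials that depend only on the method, and $\chi(\xi,v)$ divides
\[
\det\begin{pmatrix}I-\xi\mathsf A&-\xi v\mathsf B\\-\mathsf C&I-v\mathsf D\end{pmatrix}.
\]
This determinant equals $1$ at $\xi=0$. Thus $\chi$ is nonzero, with degree at most $m$ in $\xi$ and at most $p$ in $v$. When $p=1$, write $-\xi\mathsf C(I-\xi\mathsf A)^{-1}\mathsf B=\xi Q(\xi)/P(\xi)$ in lowest terms. Then
\begin{equation}\label{eq:siso}
\pi_0=\xi Q,\qquad \chi=P+v\,\xi Q,\qquad \deg P\le m,\quad \deg Q\le m-1 .
\end{equation}

We call the method \emph{stable on} a set $S\subseteq\mathbb C$ if $\chi(\xi,G(\xi))\ne0$ for all $\xi\in S$ and all instances~\eqref{eq:inst}.

\begin{lemma}\label{lem:stable}
If $(1-\xi)\widetilde z(\xi)$ extends analytically to $\{|\xi|<r\}$ for every instance~\eqref{eq:inst}, then the method is stable on this disc.
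\end{lemma}
\begin{proof}
Fix $b$. The map $(\xi,w)\mapsto(\xi,G(\xi))$ sends $\{|\xi|<r\}\times W$ onto an open subset of $\mathbb C^2$. By~\eqref{eq:transfer}, every zero of $\chi$ in this subset is a zero of $\pi_0$. Coprime polynomials in two variables have finitely many common zeros, while a polynomial in two complex variables has no isolated zeros. So $\chi$ has no zeros there.
\end{proof}

For a measurable set $E\subset(0,\infty)$, let $|E|_{\log}=\int_Edt/t$. The next lemma is a form of the classical estimate of Zolotarev and Gonchar~\cite{gonchar}. We include its short proof.

\begin{lemma}\label{lem:zol}
Let $\psi$ be an odd rational function of degree at most $n$. If $\psi(E)\subseteq[a_1,a_2]$ with $0<a_1\le a_2$, then $|E|_{\log}\le n\big(\log(a_2/a_1)+3\big)$.
\end{lemma}
\begin{proof}
Let $\lambda(s)$ equal $1$ on $[\log a_1,\log a_2]$, decrease linearly to $0$ over a unit interval on each side, and vanish elsewhere. Define $h(e^{s+\ii\vartheta})=\lambda(s)(\pi/2-|\vartheta|)$ for $|\vartheta|\le\pi$. This function is Lipschitz on the Riemann sphere, and
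\[
\int_{\mathbb C}|\nabla h|^2=2\pi\Big(\log\frac{a_2}{a_1}+\frac23\Big)+\frac{\pi^3}{3}\le2\pi\Big(\log\frac{a_2}{a_1}+3\Big).
\]
By a conformal change of variables, $\int|\nabla(h\circ\psi)|^2\le n\int|\nabla h|^2$. For $t\in E$, the function $h\circ\psi$ equals $\pi/2$ at $t$ and $-\pi/2$ at $-t$. Its total variation on the circle of radius $t$ is therefore at least $2\pi$. The Cauchy--Schwarz inequality on each such circle gives $\int|\nabla(h\circ\psi)|^2\ge2\pi|E|_{\log}$.
\end{proof}

The following lemma is the core of the lower bound.

\begin{lemma}\label{lem:core}
Let $\kappa\ge\kappa_0(p)$, where $\kappa_0(p)$ is sufficiently large. Let $0<\gamma\le1/(2\tau)$ and $r\in\{e^{\gamma},e^{-\gamma}\}$. Suppose that an $(m,p)$-method is stable on $\{|\xi|\le r\}$, and that $\chi(\xi_0,\cdot)$ has a root in $[-2\mu,2\mu]$ at $\xi_0=re^{-\gamma}$. Then
\[
1/\gamma\ge c\,p^{-3/2}\tau\,\Gamma'_m(\kappa),\qquad\text{and}\qquad 1/\gamma\ge c\,\tau\,\Gamma_m(\kappa)\ \text{ if }p=1 .
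\]
\end{lemma}
\begin{proof}
\emph{Step 1: the damping forced by the delay.} For $|\xi|\le r$, write the roots of $\chi(\xi,\cdot)$ as $2\mu-Y_1,\dots,2\mu-Y_p$, with $Y_l=\infty$ for missing roots. Suppose $|Y_l|\le1/4$. The number $w=2\mu-Y_l+\ii b(1-\xi^\tau)$ has modulus less than $3/4$, since $|1-\xi^\tau|<3$. By stability it does not belong to $W$, so $\re w\le\mu$. Taking $b=0$ gives
\begin{equation}\label{eq:margin0}
|Y_l|\le1/4\ \Longrightarrow\ \re Y_l\ge\mu .
\end{equation}
On the arc $\xi=re^{\ii\theta}$, $0\le\theta\le1/\tau$, taking $b=1/8$ gives
\begin{equation}\label{eq:margin}
|Y_l|\le1/4\ \Longrightarrow\ \re Y_l\ge\tfrac18r^\tau\sin(\tau\theta)\ge\tau\theta/16 .
\end{equation}

\emph{Step 2: a function with positive real part.} Put $U_l=8+1/Y_l$ and
\[
U(\xi)=\sum_{l=1}^pU_l=8p+\frac{\partial_v\chi(\xi,2\mu)}{\chi(\xi,2\mu)},\qquad \Psi=1/U .
\]
By~\eqref{eq:margin0}, $\re U_l\ge4$. So $\Psi$ is a real rational function of degree at most $m$ that is analytic, with positive real part, on $\{|\xi|\le r\}$. At $\xi_0$, some $Y_l$ lies in $[\mu,4\mu]$. Hence $0<\Psi(\xi_0)\le4\mu$.

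On the arc, we claim that $\re U_l\ge\frac{\tau\theta}{64}|U_l|^2$. If $|Y_l|>1/4$, this follows from $\re U_l\ge4$ and $|U_l|\le12$. Otherwise it follows from~\eqref{eq:margin}, because $\re U_l=8+\re Y_l/|Y_l|^2$ and $|U_l|^2\le128+2/|Y_l|^2$. Summing over $l$ and using $|U|^2\le p\sum_l|U_l|^2$, we get
\begin{equation}\label{eq:philow}
\phi(\theta):=\frac{\re\Psi(re^{\ii\theta})}{\tau\theta}\ge\frac1{64p}\qquad(0<\theta\le1/\tau).
\end{equation}

\emph{Step 3: the logarithmic bound.} Define $\rho$ by $1/\gamma=\tau\kappa\rho$. The Poisson kernel of the disc at $\xi_0$ is $\sinh\gamma/(\cosh\gamma-\cos\theta)$, which is at least $\gamma/(2\theta^2)$ for $|\theta|\ge\gamma$. Since $\re\Psi(re^{\ii\theta})$ is positive and even in $\theta$, the Poisson formula and $\Psi(\xi_0)\le4\mu$ give
\begin{equation}\label{eq:bode}
\int_\gamma^{1/\tau}\phi(\theta)\,\frac{d\theta}{\theta}\le8\pi\rho\le26\rho .
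\end{equation}
The interval of integration has logarithmic measure $\log(\kappa\rho)\ge\log2$. By~\eqref{eq:philow}, $\rho\ge c\log(\kappa\rho)/p$. This gives first $\rho\ge c/p$, and then, for large $\kappa$,
\[
\rho\ge c\,(\log\kappa)/p\ge1 .
\]
If $m\ge(\log\kappa)/100$, then $\Gamma_m(\kappa)$ and $\Gamma'_m(\kappa)$ are at most $C\kappa\log\kappa$, and we are done. Assume from now on that $m<(\log\kappa)/100$. By~\eqref{eq:bode}, the set
\[
E=\{\theta\in[\gamma,1/\tau]:\phi(\theta)\le\rho/m\}
\]
omits a part of $[\gamma,1/\tau]$ of logarithmic measure at most $26m$. In particular, $E$ is nonempty.

\emph{Step 4: any number of queries.} Put $t=\tan(\theta/2)$, so that $\xi=r(1+\ii t)/(1-\ii t)$. On the arc, $\theta/2\le t\le\theta$ and $dt/t\ge d\theta/\theta$. As a function of $t$, $\re\Psi$ is even and rational of degree at most $2m$. Thus $\psi(t)=\re\Psi/(\tau t)$ is odd of degree at most $2m+1$. For $\theta\in E$, it takes values in $[1/(64p),2\rho/m]$. Lemma~\ref{lem:zol} gives
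\[
\log(\kappa\rho)-26m\le(2m+1)\big(\log(128p\rho/m)+3\big).
\]
Hence $\kappa\rho\le(Cp\rho/m)^{2m+1}$, and so $\rho\ge c\,p^{-3/2}m\,\kappa^{1/(2m)}$. This proves the first claim.

\emph{Step 5: one query.} By~\eqref{eq:siso}, $Y=Y_1=(P+2\mu\xi Q)/(\xi Q)$. Substituting for $\xi$, we find
\[
(1+\ii t)Y=\frac{P_1(\ii t)}{Q_1(\ii t)}
\]
for real polynomials with $\deg P_1\le m$ and $\deg Q_1\le m-1$. The real part of this expression is the even part of $P_1(\ii t)Q_1(-\ii t)$ divided by $Q_1(\ii t)Q_1(-\ii t)$. Both have degree at most $2m-2$. Therefore
\[
\psi(t)=\frac{\re\big((1+\ii t)Y\big)}{\tau t}
\]
is an odd rational function of degree at most $2m-1$.

Let $E'=E\cap[\gamma,1/(500\tau\rho)]$. Then $|E'|_{\log}\ge\log(\kappa/500)-26m>0$, and $\re\Psi\le1/500$ on $E'$. This forces $|Y|\le1/32$ on $E'$: otherwise $|U|\le40$, and $\re\Psi\ge4/40^2$. Consequently,
\[
\re\Psi=\frac{\re Y+8|Y|^2}{|1+8Y|^2}\ge\frac{\re Y}{2}.
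\]
Together with~\eqref{eq:margin}, this gives $\tau\theta/16\le\re Y\le2\tau\theta\rho/m$. Also, $|t\im Y|\le\theta/32\le\frac12\re Y$. So $\psi(t)\in[1/32,6\rho/m]$ for $\theta\in E'$, and Lemma~\ref{lem:zol} gives
\[
\log(\kappa/500)-26m\le(2m-1)\big(\log(192\rho/m)+3\big).
\]
It follows that $\rho\ge c\,m\,\kappa^{1/(2m-1)}$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m,p,\tau\ge1$ and $\kappa\ge\kappa_0(p)$. If an $(m,p)$-method has time constant $T$, even just on the instances~\eqref{eq:inst}, then
\[
T\ge c\,p^{-3/2}\,\tau\,\Gamma'_m(\kappa).
\]
If $p=1$, then
\[
T\ge c\,\tau\,\Gamma_m(\kappa).
\]
\end{theorem}
\begin{proof}
The function $(1-\xi)\widetilde z(\xi)=1+(1-\xi)\sum_k(z_k-1)\xi^k$ is analytic for $|\xi|<e^{1/T}$. Put $\gamma=1/(2\max\{T,\tau\})$ and $r=e^\gamma$. By Lemma~\ref{lem:stable}, the method is stable on $\{|\xi|\le r\}$. At $\xi_0=1$, Eq.~\eqref{eq:transfer} gives $\chi(1,w)=w\,\pi_0(1,w)$ for all $w\in W$, and hence for all $w\in\mathbb C$. So $\chi(1,0)=0$, and Lemma~\ref{lem:core} applies. For large $\kappa$, its lower bounds exceed $2\tau$, so $\max\{T,\tau\}=T$.
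\end{proof}

\textbf{Discussion.} No choice of the two step-sizes of \texttt{EG} gives a time constant below order $\tau\kappa^{3/2}$. No amount of optimism, and no momentum parameter of either sign, brings \texttt{GDA} below order $\tau\kappa^{4/3}$. These statements hold even though the delays are constant and known. It is essential that the two delays differ. Under one common constant delay, interleaving copies of a fast method is a time-invariant rule and loses only the factor $\tau+1$; compare~\cite{censor}.

\section{Analysis of Multi-Scale Gradient Descent-Ascent for Strongly Convex-Strongly Concave Functions}\label{sec:upper}
We now match the single-query bound. Let $\kappa\ge2$, and let $\nu\ge1$ be any known number such that
\[
\sum_{i=1}^ML_i(1+\tau_i)\le L\nu .
\]
One can always take $\nu=1+\tau$. We may assume that $2^{2m-1}\le\kappa$; if more vectors are available, we use the largest number that satisfies this inequality. Set
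\begin{equation}\label{eq:param}
q=\kappa^{\frac1{2m-1}}\ge2,\qquad
\ell_0=0,\quad \ell_j=\nu q^{2j}\ \ (1\le j<m),\qquad
\beta_j=\frac1{1+\ell_j},\qquad
\alpha=\frac1{\Lambda L\nu q}.
\end{equation}
Here $\Lambda$ is an absolute constant. We take $\Lambda=10^{10}$ and make no attempt to optimize it.

Multi-scale \texttt{GDA} (\texttt{MGDA}, Algorithm~\ref{alg:mgda}) keeps moving averages of its iterates over the windows $\ell_j$, with $u^0_k=z_k$. Without constraints, it is an $(m,1)$-method in which the \emph{sum of the averages} takes a \texttt{GDA} step. Anchoring to one moving average appears in smoothed \texttt{GDA}~\cite{smoothed}, and geometrically spaced filters are a classical way to approximate a fractional derivative~\cite{oustaloup}.

\begin{algorithm}[t]
\caption{Multi-Scale Gradient Descent-Ascent (\texttt{MGDA})}\label{alg:mgda}
\begin{algorithmic}[1]
\Require $z_0\in\Z$ and the parameters~\eqref{eq:param}. Set $u_0^j=z_0$ for $0\le j<m$.
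\For{$k=0,1,2,\dots$}
\State Post $z_k$ and receive $g_k$ as in~\eqref{eq:oracle}.
\State $z_{k+1}\gets\Pi_\Z\Big(\big(\sum_j\beta_ju_k^j-\alpha g_k\big)\big/\sum_j\beta_j\Big)$
\State $u_{k+1}^j\gets u_k^j+\beta_j(z_{k+1}-u_k^j)$ for $0\le j<m$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Key Insight and Outline of Analysis.} As in~\cite{adibi,kao}, the error caused by delays is bounded by the speed of the iterates. We prove a converse: the speed is bounded by a small multiple of the error, whatever the error is. The two estimates together control both quantities. To prove the converse for nonlinear operators, we pair the update rule with the square root of a discrete Laplacian. This is a multiplier of Zames--Falb type~\cite{zames}, so it is compatible with monotonicity.

Write $\Delta_nx_k=x_k-x_{k-n}$ and $\Delta=\Delta_1$. Extend the iterates by $z_k=u_k^j=z_0$ for $k\le0$. Then, for all integers $k$,
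\begin{equation}\label{eq:dyn}
\Delta u^j_k=\beta_j(z_k-u^j_{k-1}),\qquad
\sum_{j=0}^{m-1}\Delta u_k^j+\alpha h_k=\alpha e_k,\qquad
h_k\in\Phi(z_k)+\mathcal N_\Z(z_k),
\end{equation}
where $e_k=\Phi(z_k)-g_{k-1}$ for $k\ge1$, and $e_k=h_k=\Phi(z_0)$ for $k\le0$.

Fix a horizon $k_0\ge1$. For the analysis only, we continue the trajectory beyond $k_0$ by solving~\eqref{eq:dyn} with $e_k=0$. Each such step is a strongly monotone variational inequality, so it has a unique solution. All sequences below refer to this continued trajectory. Define
\[
T=\frac{8m}{\alpha\mu}+\tau,\qquad \gamma=\frac1T,\qquad r=e^{\gamma},\qquad
\|x\|_\gamma^2=\sum_{k\in\mathbb Z}r^{2k}\|x_k\|^2 .
\]

\begin{lemma}\label{lem:energy}
Let $V_k=\sum_j\|u_k^j-z^*\|^2$. For $k\ge1$,
\[
V_k\le\Big(1-\frac{\alpha\mu}{2m}\Big)V_{k-1}+\frac\alpha\mu\|e_k\|^2 .
\]
Moreover, the sequences $e$, $h$, and $u^j-z^*$ have finite $\gamma$-norm.
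\end{lemma}
\begin{proof}
Expanding squares gives
\[
2\langle\Delta u^j_k,z_k-z^*\rangle=\|u_k^j-z^*\|^2-\|u_{k-1}^j-z^*\|^2+\beta_j(2-\beta_j)\|z_k-u^j_{k-1}\|^2 .
\]
Pair the second equation in~\eqref{eq:dyn} with $2(z_k-z^*)$. Since $\langle h_k,z_k-z^*\rangle\ge\mu\|z_k-z^*\|^2$, Young's inequality yields
\[
V_k-V_{k-1}+\sum_j\beta_j\|z_k-u^j_{k-1}\|^2+\alpha\mu\|z_k-z^*\|^2\le\frac\alpha\mu\|e_k\|^2 .
\]
As $\beta_j\ge\alpha\mu$, the last two terms on the left sum to at least $\frac{\alpha\mu}{2m}V_{k-1}$. Finally, $r^2(1-\frac{\alpha\mu}{2m})<1$, the error vanishes after $k_0$, and all sequences are constant for $k\le0$. So $e$ and $u^j-z^*$ have finite norm, and so does $h$ by~\eqref{eq:dyn}.
\end{proof}

For $\xi=re^{\ii\theta}$, let $\widetilde x=\sum_{k\in\mathbb Z}x_k\xi^k$. In this section, $\widetilde z$ denotes the transform of $z-z^*$, and $\int$ denotes the mean over $\theta\in[-\pi,\pi]$. By Parseval's identity, $\|x\|_\gamma^2=\int\|\widetilde x\|^2$. Put $\sigma=1-\xi$ and $s=|\sigma|$. By~\eqref{eq:dyn}, the transform of $\Delta u^j$ is $K_j\widetilde z$, where $K_j=\sigma/(1+\ell_j\sigma)$. Define
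\[
n_*=\begin{cases}\lceil\nu q\rceil,&m\ge2,\\ \lceil\sqrt\Lambda\,\nu q\rceil,&m=1,\end{cases}
\qquad
S=\|\Delta z\|_\gamma,\qquad
S_{\rm low}^2=\int\min\{s,1/n_*\}^2\,\|\widetilde z\|^2 .
\]
Thus $S$ is the speed, and $S_{\rm low}$ is its low-frequency part. We first bound the latter.

\begin{lemma}\label{lem:low}
We have $|K_j|\le1/\ell_j$ for $j\ge1$, and $S_{\rm low}^2\le4q\sqrt\Lambda\,\alpha\,S\,\|e\|_\gamma$.
\end{lemma}
\begin{proof}
\emph{Step 1: damping at every scale.} Let $\eta=r-1\le\alpha\mu/(4m)$. Then $\re\sigma\ge-\eta$ and $\ell_j\eta\le1/4$, so
\[
\tfrac12+\ell_j^2s^2\le|1+\ell_j\sigma|^2\le2(1+\ell_j^2s^2).
\]
This proves the bound on $|K_j|$. Since $\re K_j=(\re\sigma+\ell_js^2)/|1+\ell_j\sigma|^2$, it also gives
\[
\alpha\mu+\sum_{j\ge0}\re K_j\ \ge\ D(s):=\frac{\alpha\mu}{2}+\frac14\sum_{j\ge1}\min\{\ell_js^2,1/\ell_j\}.
\]
We claim that
\begin{equation}\label{eq:damp}
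D(s)\ge\frac{\min\{s,1/n_*\}}{4q\sqrt\Lambda}.
\end{equation}
As $D$ is nondecreasing, we may assume $s\le1/n_*$. If $m=1$, then $q=\kappa$ and $D(s)=1/(2\Lambda\nu q^2)$, which suffices. Let $m\ge2$. If $s\ge1/(\nu\kappa)$, some $j\in\{1,\dots,m-1\}$ has $\ell_js\in[1/q,q]$, and then $D(s)\ge s/(4q)$. If $s<1/(\nu\kappa)$, we use $\ell_{m-1}=\nu\kappa/q$ to get
\[
D(s)\ge\frac1{2\Lambda\nu q\kappa}+\frac{\nu\kappa s^2}{4q}\ge\frac{s}{q\sqrt{2\Lambda}} .
\]
This proves~\eqref{eq:damp}.

\emph{Step 2: the multiplier.} We show that
\begin{equation}\label{eq:mult}
s=\sum_{n\ge1}\omega_n|1-\xi^n|^2
\end{equation}
for some numbers $\omega_n\ge0$ that do not depend on $\theta$. We have $s^2=(1+r^2)(1-a)$ with $a=\cos\theta/\cosh\gamma$. The binomial series gives $\sqrt{1-a}=\sum_{j\ge1}c_j(1-a^j)$ with $c_j\ge0$ and $\sum_jc_j=1$. Furthermore,
\[
1-a^j=(2\cosh\gamma)^{-j}\sum_{l=0}^j\binom jl\big(\cosh((j-2l)\gamma)-\cos((j-2l)\theta)\big),
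\]
and $\cosh(n\gamma)-\cos(n\theta)=|1-\xi^n|^2/(2r^n)$ for $n\ge0$. All terms are nonnegative, so rearranging them proves~\eqref{eq:mult}.

Strong monotonicity of $\Phi+\mathcal N_\Z$ gives $\langle\Delta_nh_k,\Delta_nz_k\rangle\ge\mu\|\Delta_nz_k\|^2$. Multiply by $\omega_nr^{2k}$ and sum over $k$ and $n$. By Parseval's identity, \eqref{eq:mult}, and dominated convergence,
\[
\re\int s\,\langle\widetilde h,\widetilde z\rangle\ge\mu\int s\,\|\widetilde z\|^2 .
\]
Now pair the identity $\sum_jK_j\widetilde z+\alpha\widetilde h=\alpha\widetilde e$ with $s\widetilde z$, and take real parts. We obtain
\[
\int s\,D(s)\|\widetilde z\|^2\le\alpha\int s\,\|\widetilde z\|\,\|\widetilde e\|\le\alpha\,S\,\|e\|_\gamma .
\]
The lemma follows from~\eqref{eq:damp}.
\end{proof}

The next lemma handles the high frequencies and the projection.

\begin{lemma}\label{lem:speed}
We have $S\le\|e\|_\gamma/(6L\nu)$.
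\end{lemma}
\begin{proof}
The parameters satisfy $r^{n_*}\le2$, $\alpha Ln_*\le2$, and $n_*\sum_{j\ge1}1/\ell_j\le2$. For $1\le n\le n_*$, we have $|1-\xi^n|\le\min\{2n_*s,3\}$, and so $\|\Delta_nz\|_\gamma\le3n_*S_{\rm low}$. Define
\[
v_k=\sum_{j\ge1}\Delta u_k^j+\alpha\Phi(z_k)-\alpha e_k .
\]
By Lemma~\ref{lem:low} and Assumption~\ref{as:lip},
\[
\|\Delta_nv\|_\gamma\le\Big(\sum_{j\ge1}\frac1{\ell_j}+\alpha L\Big)\|\Delta_nz\|_\gamma+3\alpha\|e\|_\gamma\le12S_{\rm low}+3\alpha\|e\|_\gamma .
\]
By~\eqref{eq:dyn}, $-(\Delta z_k+v_k)\in\mathcal N_\Z(z_k)$ for every $k$. In particular,
\[
\|\Delta z_{k+n}\|^2\le-\langle v_{k+n},\Delta z_{k+n}\rangle,\qquad
0\le\langle\Delta z_k+v_k,z_{k+n_*}-z_k\rangle .
\]
Sum the first inequality over $1\le n\le n_*$, and add the second:
\[
\sum_{n=1}^{n_*}\|\Delta z_{k+n}\|^2\le\sum_{n=1}^{n_*}\langle v_k-v_{k+n},\Delta z_{k+n}\rangle+\langle\Delta z_k,z_{k+n_*}-z_k\rangle .
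\]
Multiplying by $r^{2k}$, summing over $k$, and using Cauchy--Schwarz, we get
\[
\tfrac14n_*S^2\le n_*\big(12S_{\rm low}+3\alpha\|e\|_\gamma\big)S+3n_*S_{\rm low}S .
\]
Thus $S\le60S_{\rm low}+12\alpha\|e\|_\gamma$. Lemma~\ref{lem:low} and Young's inequality give $60S_{\rm low}\le S/2+7200\,q\sqrt\Lambda\,\alpha\|e\|_\gamma$. Hence
\[
S\le\big(14400\,q\sqrt\Lambda+24\big)\alpha\|e\|_\gamma\le\frac{15000}{\sqrt\Lambda}\cdot\frac{\|e\|_\gamma}{L\nu}\le\frac{\|e\|_\gamma}{6L\nu}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:lip} and~\ref{as:sm} hold, with $\kappa\ge2$. For every sequence of delays $\tau_{i,k}\le\tau_i\le\tau$ and every $k\ge1$, the iterates of \texttt{MGDA} satisfy
\[
\|z_k-z^*\|\le\sqrt{9m+\tau/\nu}\;e^{-k/T}\,\frac{\|\Phi(z_0)\|}{\mu},
\qquad\text{where}\quad T\le C\nu\,\Gamma_m(\kappa)+\tau .
\]
Consequently, for all $m,\tau\ge1$ and $\kappa\ge\kappa_0(1)$, the optimal time constant of an $(m,1)$-method is $\Theta(\tau\Gamma_m(\kappa))$, with absolute constants.
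\end{theorem}
\begin{proof}
Split $e=e^++e^-$ into its parts on $k\ge1$ and $k\le0$. For $1\le k\le k_0$,
\[
\|e_k\|\le\sum_iL_i\|z_k-z_{k-1-\tau_{i,k-1}}\|\le\sum_iL_i\sum_{n=0}^{\tau_i}\|\Delta z_{k-n}\| .
\]
Since $r^\tau\le3$, Lemma~\ref{lem:speed} gives $\|e^+\|_\gamma\le3L\nu S\le\|e\|_\gamma/2$. Therefore
\[
\|e^+\|_\gamma^2\le\|e^-\|_\gamma^2=\frac{\|\Phi(z_0)\|^2}{1-r^{-2}}\le T\|\Phi(z_0)\|^2 .
\]
Strong monotonicity gives $V_0\le m\|\Phi(z_0)\|^2/\mu^2$. Iterating Lemma~\ref{lem:energy}, we obtain
\[
r^{2k_0}\|z_{k_0}-z^*\|^2\le V_0+\frac\alpha\mu\|e^+\|_\gamma^2\le(9m+\alpha\mu\tau)\frac{\|\Phi(z_0)\|^2}{\mu^2}.
\]
As $\alpha\mu\le1/\nu$ and $k_0$ was arbitrary, this is the stated estimate, with $T=8\Lambda\nu\kappa\,mq+\tau$.

It remains to compare $mq$ with~\eqref{eq:Gamma}. For $j\le m$, the inequality $q\ge2$ gives $j\kappa^{1/(2j-1)}\ge jq^{m/j}\ge mq/2$. If some available vectors were left unused, then $q<8$, and $j\kappa^{1/(2j-1)}\ge mq/8$ for all $j>m$ as well. This proves the bound on $T$ for any number of available vectors. The last claim follows by taking $\nu=1+\tau$ and applying Theorem~\ref{thm:lower}.
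\end{proof}

\textbf{Discussion.} One moving average improves the optimal time constant from $\tau\kappa^2$ to $\tau\kappa^{4/3}$, and $O(\log\kappa)$ averages reach the limit of the whole class. Since $1/(2m+1)<1/(2m)$, one additional vector improves the exponent more than any fixed number of additional queries. For $p\ge2$, our bounds place the optimal exponent between $1+1/(2m)$ and $1+1/(2m-1)$; we do not determine it exactly.

The comparison with waiting reverses when stragglers are rare. With $O(\log\kappa)$ vectors, \texttt{MGDA} has time constant $O(\nu\kappa\log\kappa+\tau)$, whereas waiting for all workers costs $\tau\kappa$. Sliding methods can also exploit the individual constants $L_i$~\cite{kovalev}, but they query the components separately on a prescribed schedule. \texttt{MGDA} sees only their stale sum.

\section{Analysis of Time-Invariant Methods for Convex-Concave Functions}
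We now drop Assumption~\ref{as:sm} and take $\Z=\mathbb R^d$. Consider convex-concave problems that satisfy Assumption~\ref{as:lip} and have a saddle point within distance $R$ of $z_0$. Let $N_m(\epsilon)$ be the least $N$ for which some $(m,1)$-method guarantees
\begin{equation}\label{eq:settle}
\|\Phi(z_k)\|\le\epsilon LR\qquad\text{for all }k\ge N
\end{equation}
on all such problems and for all delays bounded by $\tau$. The method may depend on $\epsilon$, and it need not converge to an exact solution.

\begin{theorem}\label{thm:cc}
For all $m,\tau\ge1$ and all $\epsilon>0$ below an absolute constant,
\[
c\,\tau\,\Gamma_m(1/\epsilon)\le N_m(\epsilon)\le C\,\tau\,\Gamma_m(1/\epsilon)\log(1/\epsilon).
\]
\end{theorem}
\begin{proof}
Multiplying $\kappa$ by a constant changes $\Gamma_m(\kappa)$ by at most a constant factor.

For the upper bound, put $\mu=\epsilon L/2$. Run \texttt{MGDA} on $\Phi(z)+\mu(z-z_0)$ with $\nu=1+\tau$, treating the added term as a worker without delay. This is an $(m,1)$-method that uses $O(\log(1/\epsilon))$ vectors at most. By monotonicity, the zero $z_\mu$ of the new operator satisfies $\|z_\mu-z_0\|\le R$. Hence $\|\Phi(z_k)\|\le\mu R+L\|z_k-z_\mu\|$. Since $\|\Phi(z_0)\|\le LR$, Theorem~\ref{thm:upper} gives the claim.

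For the lower bound, take $L=R=1$ and $\mu=4\epsilon$, and suppose that~\eqref{eq:settle} holds. On every instance~\eqref{eq:inst}, we then have $|z_k-1|\le1/4$ for $k\ge N$. By Lemma~\ref{lem:stable}, the method is stable on the open unit disc.

Consider the instance $b=0$, $w=2\mu$. In the notation of Section~\ref{sec:lower}, Eqs.~\eqref{eq:transfer} and~\eqref{eq:siso} give $(1-\xi)\widetilde z(\xi)=2\mu/Y(\xi)$. The argument for~\eqref{eq:margin0} shows that this function has modulus at most $2$ on the open unit disc. Multiplication by it therefore has norm at most $2$ on power series with square-summable coefficients. Applying it to $1+\xi+\dots+\xi^{N-1}$ gives $\sum_{k<N}|z_k|^2\le4N$, and so $\sum_{k<N}|z_k-1|\le3N$.

Put $\gamma=1/(24\max\{N,\tau\})$, $r=e^{-\gamma}$, and $\xi_0=e^{-2\gamma}$. Then
\[
\Big|\frac{2\mu}{Y(\xi_0)}-1\Big|\le(1-\xi_0)\sum_{k\ge0}|z_k-1|\,\xi_0^k\le6\gamma N+\frac14\le\frac12 .
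\]
As $Y(\xi_0)$ is real, it lies in $(0,4\mu]$. Thus $\chi(\xi_0,\cdot)$ has a root in $[-2\mu,2\mu]$. Lemma~\ref{lem:core} gives $\max\{N,\tau\}\ge c\,\tau\,\Gamma_m(1/\mu)$, and for small $\epsilon$ the maximum equals $N$.
\end{proof}

\textbf{Discussion.} For fixed $m$, the best accuracy that can be guaranteed from iteration $N$ onward is $(\tau/N)^{1-1/(2m)}$, up to a logarithm. The exponent $1/2$ found in~\cite{adibi} thus reappears, for the gradient norm, as the first term of the sequence $1/2,\,3/4,\,5/6,\dots$, and no fixed amount of memory reaches the exponent $1$. The lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:cc} concern linear rules that use the same coefficients for both players. We leave open whether player-specific coefficients change these exponents.

\end{document}
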